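# Polynomial Parametopes Beyond the Adjoint: Asymptotically Sharp Orders for Generic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harapanahalli and Coogan bound reachable sets by steering the parameters of a system of constraints, and suggest that polynomial constraints could cancel the dynamics to higher order. We determine how far this can go for smooth undisturbed systems in dimension $n\ge2$. The horizon, the number of constraints and their degree $d$ are fixed, and the initial set is an ellipsoid of radius $\varepsilon\to0$. The direct higher order adjoint has Hausdorff error $O(\varepsilon^d)$, which is optimal in the worst case. For generic systems whose nominal trajectory does not meet itself, the best exponent is instead $(1+o(1))(d^n/2n)^{1/(n-1)}$ as $d\to\infty$. The lower bound on the error holds for every choice of parameters. The matching tubes use two constraints and satisfy the facet inequality over the whole horizon. For a nonempty open set of planar systems, the best exponents in degrees $3,4,5$ are exactly $4,6,9$.

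## I. INTRODUCTION

A safety proof based on reachable sets succeeds only if the computed enclosure is tight enough. A standard measure of tightness is the *order* of a method, the exponent $m$ for which an initial set of radius $\varepsilon$ is enclosed with error $O(\varepsilon^m)$. It governs how finely a large initial set must be split to meet a tolerance.

For sets described by generators, high orders come from Taylor expansion of the flow, and the order grows linearly with the degree [1], [2]. The dual description uses constraints. In the framework of Harapanahalli and Coogan [3], the enclosure is a *parametope*, an intersection of parameterized sublevel sets. Its parameters may move freely, provided an inequality holds on each facet. Moving them by the adjoint of the linearization cancels the linear part of the dynamics. Later work optimizes this motion numerically for norm balls [4] and applies it to hybrid limit cycles [5]. Sum-of-squares funnels [6], [7] impose the same boundary inequality on polynomial constraints.

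The conclusion of [3] proposes taking the coefficients of a polynomial as the parameters, so that a higher order adjoint cancels more terms. Approximate implicitization [8], [9] suggests that there is more to gain than one order per degree. There, a count of coefficients gives a polynomial of degree $d$ that is small to order about $d^2/2$ on a short plane arc, and to order proportional to $d^{3/2}$ on a surface patch. However, a small polynomial need not define an enclosure. Its gradient may vanish, and other branches of its zero set may cut through the reachable set. Coefficient counts can also give the wrong answer in several variables [10]. A tube must avoid these failures at every time, around a whole closed boundary. To our knowledge, the order attainable by such tubes has not been determined.

*Contributions.* Theorem 1 gives the exact worst-case order of degree $d$ parametopes, and their generic order up to a factor tending to one as $d\to\infty$. Its lower bound on the error comes from Theorem 2, which applies to every semialgebraic set representation. Theorem 3 converts a rank condition of Padé type into a tube satisfying the facet inequality. Proposition 1 is the main algebraic step. It implies that, slightly below the order allowed by counting, the rank condition fails only in codimension at least two, so a generic trajectory never meets a failure. All results concern undisturbed systems and the limit $\varepsilon\to0$.

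### A. Notations

We write $\|\cdot\|$ for the Euclidean norm, $|b|$ for the sum of the entries of a nonnegative vector, and $a_+=\max\{a,0\}$. The $m$-jet of a smooth map is its Taylor polynomial of degree $m$, at the origin unless stated otherwise. The ideal of polynomials vanishing at the origin is $\mathfrak m$. The polynomials of degree at most $m$, restricted to the unit sphere of $\mathbb R^n$, form a space of dimension
$$h(m)=\binom{m+n}{n}-\binom{m+n-2}{n}\sim\frac{2m^{n-1}}{(n-1)!}.$$
Constants in estimates never depend on $\varepsilon$ or $t$.

## II. EXPOSITION: THE POLYNOMIAL ADJOINT

Fix $n\ge2$, a horizon $T>0$, a point $\mathring x_0$ and an invertible matrix $\alpha_0$. Let $\phi_t$ be the flow of a smooth system $\dot x=f(x)$ whose nominal trajectory $\mathring x(t)=\phi_t(\mathring x_0)$ exists on $[0,T]$. The reachable set is
$$\mathcal R_\varepsilon(t)=\{\Phi_t(v):\|v\|\le\varepsilon\},\qquad \Phi_t(v)=\phi_t(\mathring x_0+\alpha_0^{-1}v).$$

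### A. The Adjoint Frame

Following [3], let $\dot\alpha=-\alpha Df(\mathring x)$ with $\alpha(0)=\alpha_0$, and put $z=\alpha(t)(x-\mathring x(t))$. This change of variables preserves degrees, and gives $\dot z=F(t,z)=O(\|z\|^2)$. Write $\mathcal D=\partial_t+F\cdot\nabla_z$ for the derivative along trajectories.

For $z$ near $0$, let $V_t(z)=\|\Phi_t^{-1}(x)\|^2$. Then $\mathcal DV=0$, and $\mathcal R_\varepsilon(t)$ is the set $\{V_t\le\varepsilon^2\}$. Since $V_0=\|z\|^2$, there is a function $E$, smooth in $(t,z)$, with
$$V_t=\|z\|^2-tE_t,\qquad E_t=O(\|z\|^3),\qquad E_0=2z^TF(0,z).\tag{1}$$

### B. Two Ways to Cancel

Let $p_t$ be the $d$-jet of $V_t$. Its coefficients solve the linear differential equation obtained by truncating $\mathcal Dp=0$ at degree $d$, as in Carleman linearization [11]. This is the direct higher order adjoint. It leaves the residual $\mathcal Dp=O(\|z\|^{d+1})$.

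However, the residual matters only on the facet. Multiplying $V_t-\varepsilon^2$ by a positive function leaves the set unchanged, and the multiplier can be chosen to remove Taylor terms of degree greater than $d$. The rest of the paper measures this extra freedom.

## III. GENERAL THEORY: THE ORDER OF A PARAMETOPE

### A. Definitions and Main Result

Fix integers $d\ge2$ and $K\ge2$. A *polynomial parametope* is a set $\{x:g_k(x)\le0,\ k=1,\dots,K\}$ with $\deg g_k\le d$. The parameters are the coefficients, and the offsets are absorbed into the constant terms. The *error* of an enclosure $\mathcal S\supseteq\mathcal R$ is $\sup_{x\in\mathcal S}\operatorname{dist}(x,\mathcal R)$.

**Definition 1.** A *certified tube* is a family $\mathcal S(t)$, $t\in[0,T]$, of polynomial parametopes with smooth coefficients, such that at every point of $\mathcal S(t)$ the active constraints have linearly independent gradients and satisfy $\mathcal Dg_k\le0$.

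These are the conditions of [3, Theorem 1 and Remark 2]. We will also verify directly that our tubes contain the reachable set.

**Definition 2.** A system *admits order $m$* if, for all small $\varepsilon$, some certified tube with two constraints encloses $\mathcal R_\varepsilon(t)$ with error $O(\varepsilon^m)$ for every $t\in[0,T]$. It is *limited to order $m$* if there is $c>0$ such that, for all small $\varepsilon$, every polynomial parametope enclosing $\mathcal R_\varepsilon(T)$ has error at least $c\varepsilon^m$.

Let $\mathcal F$ be the set of smooth vector fields whose nominal trajectory exists and is injective on $[0,T]$. It is open in the topology of $C^\infty$ convergence on compact sets. A property is *generic* if it holds on an open dense subset of $\mathcal F$, which may depend on the fixed data. Put
$$m^*=\max\Big\{m:h(m)<\binom{n+d}{n}\Big\},\qquad M=\Big(\frac{d^n}{2n}\Big)^{1/(n-1)}.$$
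Then $m^*\ge d$, and $m^*/M\to1$ as $d\to\infty$ with $n$ fixed.

**Theorem 1** (Order of polynomial parametopes).

1. *Every system as in Section II admits order $d$. Some polynomial system is limited to order $d$.*
2. *A generic system is limited to order $m^*$.*
3. *For every $\eta\in(0,1)$ and every $d\ge d_0(n,\eta)$, a generic system admits order $\lfloor(1-\eta)M\rfloor$.*
4. *Let $n=2$, so that $m^*=\lfloor(d^2+3d-2)/4\rfloor$, and let $m=\lfloor(d+1)^2/4\rfloor$. If the $m$-jet of $f$ at $\mathring x_0$ avoids a proper algebraic set, then $f$ admits order $m$ on some horizon $T_f>0$. For every $T$ and for $d=3,4,5$, a nonempty open set of systems both admits and is limited to order $4,6,9$ respectively.*

Part 2 restricts even a single enclosure at the final time, with no certificate and any fixed number of constraints. Part 3 shows that certifying the whole tube with two constraints costs nothing to leading order.

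We use two observations to convert between constraints and distances.

**(O1)** If $\mathcal R_\varepsilon(t)\subseteq\mathcal S\subseteq\{\|z\|\le C\varepsilon,\ V_t\le\varepsilon^2+C\varepsilon^{m+1}\}$, then $\mathcal S\subseteq\mathcal R_{\varepsilon+C\varepsilon^m}(t)$. Hence the error is $O(\varepsilon^m)$.

**(O2)** If $\mathcal S\supseteq\mathcal R_\varepsilon(T)$ has error at most $\delta\in(0,\varepsilon]$, then $\Phi_T(\varepsilon\theta)$ is within $O(\delta)$ of $\partial\mathcal S$ for every unit vector $\theta$. Indeed, $\Phi_T$ is bi-Lipschitz near $0$, so $\Phi_T((\varepsilon+C\delta)\theta)\notin\mathcal S$ for a suitable $C$. For a polynomial parametope, each point of $\partial\mathcal S$ is a zero of some $g_k\not\equiv0$.

### B. The Worst Case

*Proof of Theorem 1, part 1.* Take the constraints
$$p_t(z)\le\varepsilon^2+C(1+t)\varepsilon^{d+1},\qquad\|z\|^2\le4\varepsilon^2.$$
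On this ball, $p_t-V_t$ and $\mathcal Dp$ are $O(\varepsilon^{d+1})$. For large $C$, the set therefore contains $\mathcal R_\varepsilon(t)$ and the first facet inequality holds. Since $p_t=\|z\|^2+O(\|z\|^3)$, for small $\varepsilon$ the second constraint is never active and $\nabla p_t\ne0$ on the first facet. By (O1), the system admits order $d$.

For the second statement, use affine coordinates in which $\mathring x_0=0$ and $\alpha_0$ is the identity. Let $Y=\operatorname{Re}(x_1+ix_2)^{d+1}$ and $f=\nabla Y/(2d+2)$. Then $\frac{d}{dt}\|x\|^2=Y(x)$, so
$$\Phi_T(\varepsilon\theta)=\varepsilon\theta+O(\varepsilon^d),\qquad\|\Phi_T(\varepsilon\theta)\|^2=\varepsilon^2+T\varepsilon^{d+1}Y(\theta)+O(\varepsilon^{2d}).$$
Suppose that there are enclosures with error $o(\varepsilon^d)$ along a sequence $\varepsilon\to0$. Put $w=(\|x\|^2-\varepsilon^2)/(T\varepsilon^{d+1})$. By (O2), for every unit $\theta$ some nonzero constraint has a zero at which $(x/\varepsilon,w)=(\theta,Y(\theta))+o(1)$.

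The decomposition of polynomials into harmonics writes each nonzero constraint as $\sum_jY_{kj}(x/\varepsilon)w^j$, where $Y_{kj}$ is harmonic of degree at most $d-2j$. Normalize each tuple $(Y_{kj})_j$ and pass to a subsequence on which the tuples have nonzero limits. In the limit, $\prod_k\sum_jY_{kj}Y^j$ vanishes on the sphere. By analyticity one factor vanishes there identically, so that factor is divisible by $\|\theta\|^2-1$.

Since $\deg Y=d+1$, the top homogeneous part of this factor comes only from the largest $j$ with $Y_{kj}\neq0$. It is thus a product of nonzero harmonic forms, and it is divisible by $\|\theta\|^2$. But $\|\theta\|^2$ is prime in $\mathbb R[\theta]$ and divides no nonzero harmonic form. This is a contradiction. ∎

### C. Counting Parameters

We use the following standard facts [12]. Sets defined by first order formulas from semialgebraic data are semialgebraic, and projections do not increase dimension. A semialgebraic set with empty interior lies in a proper algebraic set. A semialgebraic function of $\varepsilon>0$ either vanishes near $0$ or is asymptotic to a nonzero multiple of a rational power of $\varepsilon$.

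**Theorem 2** (Parameter bound). *Let $(Z_a)$ be a semialgebraic family of subsets of $\mathbb R^n$ of dimension at most $n-1$, indexed by a semialgebraic set of dimension $p$. Fix $K\geq1$ and $m\ge2$ with $h(m+1)>p$. If the $m$-jet of a smooth map $\Phi$ avoids a certain proper algebraic set, then there is $c>0$ such that, for all small $\varepsilon$ and all $a_1,\dots,a_K$,*
$$\max_{\|\theta\|=1}\operatorname{dist}\big(\Phi(\varepsilon\theta),\,Z_{a_1}\cup\dots\cup Z_{a_K}\big)\ge c\varepsilon^m.\tag{2}$$

*Proof.* Replacing $\Phi$ by its $m$-jet changes the left side by $O(\varepsilon^{m+1})$. We may therefore work in the space $\mathcal J$ of polynomial maps of degree at most $m$. Let $\gamma(\Phi,\varepsilon)$ be the infimum over the $a_k$ of the left side of (2), capped at $1$. It is semialgebraic, so it suffices to show that $\{\Phi:\gamma(\Phi,\varepsilon)=o(\varepsilon^m)\}$ has empty interior.

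This set is the union, over integers $q\ge1$, of the semialgebraic sets
$$\{\Phi:\gamma(\Phi,\varepsilon)\le\varepsilon^{m+1/q}\text{ for all }\varepsilon<1/q\}.$$
If it has interior, one of these has positive measure and so contains a ball $\mathcal O$. We may assume that the center $\Phi^0$ of $\mathcal O$ has an invertible derivative $B$ at $0$.

The tuples of $p+1$ points lying on a common $Z_a$ form a set of dimension at most $p+(p+1)(n-1)<n(p+1)$. Some nonzero polynomial $\Delta$ therefore vanishes on all of them.

Choose $Kp+1$ unit vectors $\theta_i$ so that polynomials of degree at most $m+1$ can take arbitrary values at any $p+1$ of them. Almost every choice works, because $h(m+1)\ge p+1$. Given $\Theta\in\mathcal J$ and vectors $v_i\perp\theta_i$, put
$$\Phi^\varepsilon(v)=\Phi^0(v)+\varepsilon^m\Theta(v/\varepsilon),\qquad\theta_i^\varepsilon=\frac{\theta_i+\varepsilon^{m-1}v_i}{\|\theta_i+\varepsilon^{m-1}v_i\|}.$$
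If $\Theta$ is small, then $\Phi^\varepsilon\in\mathcal O$ for all $\varepsilon\in(0,1]$. Since $m\ge2$,
$$\Phi^\varepsilon(\varepsilon\theta_i^\varepsilon)=\Phi^0(\varepsilon\theta_i)+\varepsilon^m\big(\Theta(\theta_i)+Bv_i\big)+O(\varepsilon^{m+1}).\tag{3}$$

For each set $I$ of $p+1$ indices, the linear map $\Lambda_I(\Theta,v)=(\Theta(\theta_i)+Bv_i)_{i\in I}$ is onto. To see this, apply $B^{-1}$. The $v_i$ supply the tangential components. The normal components are the values of $\theta^TB^{-1}\Theta(\theta)$, which on the sphere is an arbitrary polynomial of degree at most $m+1$.

Let $\Delta_{I,\varepsilon}(\xi)$ be the polynomial $\Delta((\Phi^0(\varepsilon\theta_i))_{i\in I}+\varepsilon^m\xi)$, scaled to have a unit coefficient vector. Along a sequence $\varepsilon\to0$, these converge to nonzero polynomials $\Delta_I$. Fix a small $(\Theta,v)$ with $\Delta_I(\Lambda_I(\Theta,v))\ne0$ for all $I$.

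Because $\Phi^\varepsilon\in\mathcal O$, all the points (3) lie within $o(\varepsilon^m)$ of a union of $K$ sets $Z_a$. Some $p+1$ of them lie that close to the same set, and along a subsequence their index set $I$ is constant. Then $\Delta_{I,\varepsilon}$ has a zero at $\Lambda_I(\Theta,v)+o(1)$, a contradiction. ∎

To apply this to flows, we must vary their jets within the class of autonomous systems.

**Lemma 1.** *Given $f\in\mathcal F$ and $m$, there is a smooth family $f_\beta\in\mathcal F$ with $f_0=f$, indexed by a neighborhood of $0$ in a finite-dimensional space, such that for each $t\in(0,T]$ the map from $\beta$ to the $m$-jet of $\Phi_t$ is a submersion.*

*Proof.* The nominal trajectory is an embedded arc, so it has a flow box. This is a diffeomorphism $\chi$ from a neighborhood of the segment $[0,T]e_1$, with $\chi(0)=\mathring x_0$, that carries the constant field $e_1$ to $f$. Let $\beta$ range over small polynomial maps of degree at most $2m+1$ with $\beta(0)=0$. Let $f_\beta$ be the image of $e_1$ under $\chi+\beta$ near the arc, joined to $f$ by a fixed cutoff. Near $\mathring x_0$, its flow is
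$$x\mapsto(\chi+\beta)\big((\chi+\beta)^{-1}(x)+te_1\big).$$
Add to $\beta(v)$ the product of $v_1^{m+1}$ and a polynomial map of degree at most $m$. This fixes the $m$-jet at $0$ and changes the $m$-jet at $te_1$ arbitrarily. The jet of the flow depends on the latter through a linear isomorphism. ∎

*Proof of Theorem 1, part 2.* Apply Theorem 2 to the zero sets of polynomials of degree at most $d$ with unit coefficient vector. Here $p=\binom{n+d}{n}-1$, so we may take $m=m^*$. The systems for which the jet of $\Phi_T$ avoids the exceptional set form an open set, which is dense by Lemma 1. Conclude by (O2). ∎

**Remark 1** (Other representations). The same proof applies to the boundaries of any semialgebraic family of enclosures with $p$ parameters. Generically, an integer order $m\ge3$ requires $p\ge h(m)$. By part 3 of Theorem 1, polynomial constraints therefore attain asymptotically the best order that any semialgebraic constraint with as many parameters can attain.

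Consider also generator sets $\Theta(\{\|v\|\le1\})$, where $\Theta$ is a polynomial map of degree at most $d$ that is injective on the ball. Their boundaries depend on $nh(d)$ parameters. Their generic order is thus at most $(n^{1/(n-1)}+o(1))d$, and at most $2d$ in the plane. Planar constraints of the same degree reach $(1+o(1))d^2/4$.

## IV. PADÉ EMBEDDINGS

### A. From a Rank Condition to a Tube

The initial ellipsoid is highly degenerate, since all higher Taylor terms of $V_0$ vanish. To work uniformly down to $t=0$, we introduce a variable $w$ standing for $(\|z\|^2-\varepsilon^2)/t$. It has degree two in $z$, and by (1) it equals $E_t(z)$ on the true boundary. Let
$$\mathcal A=\operatorname{span}\{z^bw^j:|b|\ge1,\ |b|+2j\le d\}.$$

**Definition 3.** A pair of jets $V,E\in\mathfrak m^2$ is *$m$-regular* if the linear map
$$\mathcal A\times\mathfrak m\to\mathfrak m/\mathfrak m^{m+1},\qquad(A,Q)\mapsto A(z,E(z))+Q(z)V(z)$$
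is onto.

This condition is Zariski open, and for real jets it is the same over $\mathbb R$ and $\mathbb C$. If $(V,0)$ is $m$-regular, then so is every $(V,E)$, by taking $A$ independent of $w$.

**Theorem 3** (Padé embedding). *Let $m\ge2$. If $(V_t,E_t)$ is $m$-regular for every $t\in[0,T]$, then the system admits order $m$.*

*Proof.* Let $J=\lfloor d/2\rfloor$ and $\psi(w)=1-(1-w)^J$. By compactness of $[0,T]$, the map in Definition 3 stays onto when $V_t$ is replaced by $V_t-\sigma$ with $\sigma$ small. Restrict it to $\deg Q\le m$. Its pseudoinverse gives $A\in\mathcal A$ and $Q\in\mathfrak m$, smooth in $(t,\sigma)$, such that $P=\psi(w)+A(z,w)$ satisfies
$$P(z,E_t(z))+Q(z)(V_t(z)-\sigma)=O(\|z\|^{m+1}).\tag{4}$$

For small $z$ and all $w\le\frac12$,
$$\partial_wP\ge(J-O(\|z\|))(1-w)^{J-1}>0.$$
Also $P(0,0)=0$. Hence $P=\kappa\cdot(w-\omega)$ in this region, with smooth functions $\kappa(t,\sigma,z,w)>0$ and $\omega(t,\sigma,z)$. Dividing (4) by $\kappa$ gives
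$$\omega=E_t+q\,(V_t-\sigma)+\rho,\tag{5}$$
where $q=O(\|z\|)$ and $\rho=O(\|z\|^{m+1})$ are smooth in $(t,\sigma,z)$.

Now set $\sigma=\varepsilon^2$, $\tau=t+\varepsilon^m$ and $y(t)=C\varepsilon^{m+1}e^{2Ct}$, with $C\ge1$ chosen below. Define $\mathcal S(t)$ by
$$g_1=P(z,w)\le0,\qquad g_2=w-\varepsilon^2\le0,\qquad w=\frac{\|z\|^2-\varepsilon^2-y(t)}{\tau}.\tag{6}$$
Both constraints have degree at most $d$ in $z$.

For small $\varepsilon$, the second constraint confines $z$ to the ball $\mathcal B=\{\|z\|^2\le(T+3)\varepsilon^2\}$. This ball also contains $\mathcal R_\varepsilon(t)$. On $\mathcal B$, equation (5) gives $\omega=O(\varepsilon^3)$ and $\nabla\omega=O(\varepsilon^2)$. In particular $\omega<\varepsilon^2$, so $g_2$ is never active, and
$$\mathcal S(t)=\{z\in\mathcal B:H\le y(t)\},\qquad H=\|z\|^2-\varepsilon^2-\tau\omega.$$
By (1) and (5),
$$H=(1-\tau q)(V_t-\varepsilon^2)-(\varepsilon^mE_t+\tau\rho).\tag{7}$$
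On $\mathcal B$ we have $1-\tau q\in[\frac12,2]$ and $\mathcal D(\tau q)=O(1)$. The last bracket in (7) and its derivative under $\mathcal D$ are $O(\varepsilon^{m+1})$. None of these quantities involves $y$. Since $\mathcal DV=0$, we can fix $C$ so that on $\mathcal B$
$$|\varepsilon^mE_t+\tau\rho|\le C\varepsilon^{m+1},\qquad\mathcal DH\le C(|H|+\varepsilon^{m+1}).$$

On the facet $H=y$, this gives $\mathcal DH\le2Cy=\dot y$. Since $g_1=\kappa(H-y)/\tau$, it follows that $\mathcal Dg_1\le0$ there. On the same facet $\|z\|\sim\varepsilon$ and $\nabla H=2z+O(\varepsilon^2)$, so $\nabla g_1\ne0$. Thus the tube is certified.

Finally, by (7), $V_t\le\varepsilon^2$ implies $H\le y$, and $H\le y$ implies $V_t\le\varepsilon^2+O(\varepsilon^{m+1})$. Apply (O1). ∎

### B. Flattening Spaces of Monomials

We now study the rank condition. All polynomials in this subsection are complex. Put $r=n-1$ and $u=(z_1,\dots,z_r)$.

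For a finite set $\Omega\subset\mathbb N^r\times\mathbb N$, let $\langle\Omega\rangle$ be the span of the monomials $u^bw^j$ with $(b,j)\in\Omega$. A space $U$ of polynomials *covers* $\Omega$ if the coefficients of these monomials can be prescribed arbitrarily within $U$. This is an open condition on a spanning set of $U$. The *shear* of $U$ by a polynomial $G(u)$ is
$$U^G=\{P(u,w+G(u)):P\in U\}.$$

Call $|b|+sj$ the *$s$-weight* of $(b,j)$, and define
$$\Sigma(s,\lambda)=\{(b,j):|b|+sj\le\lambda\},\qquad\nu(s,\lambda)=\sum_{j\ge0}\frac{(\lambda-sj)_+^r}{r!}.$$
Thus $\nu$ is the measure of the corresponding subset of $\mathbb R_+^r\times\mathbb N$. Rounding coordinates down shows that $\nu(s,\lambda)\le\#\Sigma(s,\lambda)$. For integers $q\ge1$ and $\delta\in[0,1]$ we also have
$$\max\Big\{\frac{\lambda^r}{r!},\frac{\lambda^n}{s\,n!}\Big\}\le\nu(s,\lambda)\le\frac{\lambda^r}{r!}+\frac{\lambda^n}{s\,n!},\tag{8}$$
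$$\nu(s,\lambda/q)\ge q^{-n}\nu(s,\lambda),\qquad\nu(s,(1-\delta)\lambda)\ge(1-n^2\delta)\nu(s,\lambda).\tag{9}$$
Comparison with an integral gives (8). Keeping every $q$-th term of the decreasing sum gives the first part of (9). For the second, each of at most $1+\lambda/s$ terms decreases by at most $\delta\lambda^r/(r-1)!$, and (8) applies.

Let $v$ be a direction $(a,-1)$ with $a\in\mathbb N^r$, or a direction $(-e_i,0)$. To *shake* $\Omega$ along $v$ is to push its points on each line parallel to $v$ as far as possible in direction $v$, keeping them distinct and in $\mathbb N^n$. This is a lattice version of Blaschke's shaking. The next lemma is the standard degeneration used for generic initial ideals [13, Ch. 15].

**Lemma 2.** *Apply to $\langle\Omega\rangle$ the substitution $w\mapsto w+cu^a$ if $v=(a,-1)$, or $u_i\mapsto u_i+c$ if $v=(-e_i,0)$. The resulting space has a basis that converges, as $c\to\infty$, to the monomials of the shaken set.*

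*Proof.* Suppose that a line parallel to $(a,-1)$ carries the monomials $u^{b-ja}w^j$ for $j=j_1,\dots,j_l$. Their images are $c^j\sum_i\binom jic^{-i}u^{b-ia}w^i$. The matrix $\big(\binom{j_k}{i}\big)_{1\le k\le l,\,0\le i<l}$ is invertible, by the Vandermonde determinant. So the span of the images contains $u^{b-ia}w^i+O(1/c)$ for each $i<l$. Translations are handled in the same way. ∎

**Lemma 3** (Filling). *Let $1\le s\le s'$ and $q\ge3$ be integers. Suppose that*
$$\lambda\ge s,\qquad\nu(s',\lambda')=\nu(s,\lambda),\qquad\lambda'>2nq^{n+1}\lambda/s.$$
*Then $\langle\Sigma(s,\lambda)\rangle^G$ covers $\Sigma(s',(1-2/q)\lambda')$ for some $G$ whose terms all have degree greater than $s$.*

*Proof.* Let $\Omega_s=\Sigma(s,\lambda)$ and $N=\#\Omega_s$. For $k=s+1,\dots,s'$, obtain $\Omega_k$ by shaking $\Omega_{k-1}$ repeatedly along all $(-e_i,0)$ and all $(a,-1)$ with $|a|\le k$, until nothing moves. This terminates, because each nontrivial shake decreases $(\sum j,\sum|b|)$ lexicographically.

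Let $W_k$ be the total $k$-weight of $\Omega_k$, and let $\mu_k=\sum_{(b,j)\in\Omega_k}j$. The shakes at stage $k$ do not increase $k$-weight. Hence
$$W_k\le W_{k-1}+\mu_{k-1},\qquad\mu_k\le\mu_s\le N\lambda/s.\tag{10}$$

*Step 1: the continuous minimizers.* Define $\lambda_k$ by $\nu(k,\lambda_k)=N$. Let $X_k\subset\mathbb R_+^r\times\mathbb N$ be the set where the $k$-weight $\operatorname{wt}_k$ is at most $\lambda_k$. Put $W_k^*=\int_{X_k}\operatorname{wt}_k$ and $\mu_k^*=\int_{X_k}j$. Every set $X$ of measure $N$ satisfies
$$\int_X\operatorname{wt}_k-W_k^*=\int_{X\triangle X_k}|\operatorname{wt}_k-\lambda_k|\ge0.\tag{11}$$
Using $X_k$ as a competitor for the $(k-1)$-weight gives
$$\mu_k^*\le W_k^*-W_{k-1}^*.\tag{12}$$
Moreover $W_s\le W_s^*$. Indeed, rounding down turns $X_s$ into a lattice distribution with mass at most one at each point, without increasing its weight, and $\Omega_s$ consists of the $N$ lightest lattice points.

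*Step 2: $\mu_k\le\mu_{k-r}^*$ for $k\ge s+n$.* Let $L_j$ be the union of the cubes $b+[0,1)^r$ over $(b,j)\in\Omega_k$. Since $\Omega_k$ is stable under its shakes, $(b,j)\in\Omega_k$ with $j\ge1$ implies $(b+a,j-1)\in\Omega_k$ for all $|a|\le k$. Therefore
$$L_{j-1}\supseteq L_j+\{\xi\in\mathbb R_+^r:|\xi|\le k-r\}.$$
Put $\ell_j=(r!\operatorname{vol}L_j)^{1/r}$. The Brunn–Minkowski inequality [14] says that $\operatorname{vol}^{1/r}$ is superadditive under Minkowski sums of nonempty sets. It gives $\ell_{j-1}\ge\ell_j+k-r$ whenever $\ell_j>0$.

The corresponding numbers for $X_{k-r}$ are $\ell_j^*=(\lambda_{k-r}-j(k-r))_+$. So $\ell_j>\ell_j^*$ implies $\ell_{j-1}>\ell_{j-1}^*$. The differences $\ell_j^r-(\ell_j^*)^r$ are thus positive on an initial segment and nonpositive afterwards. They sum to zero, so their first moment is nonpositive, as claimed.

*Step 3: no light point is missing.* Sum (10), bounding the first $n$ increments by $N\lambda/s$ and the others by Step 2 and (12). This gives $W_{s'}\le W_{s'}^*+nN\lambda/s$. Let $X$ be the union of the unit cubes attached to $\Omega_{s'}$. Its weight is $W_{s'}+rN/2$, so
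$$\int_X\operatorname{wt}_{s'}-W_{s'}^*\le2nN\lambda/s.\tag{13}$$
Note that $\lambda_{s'}\ge\lambda'$. Suppose that a lattice point of $s'$-weight at most $(1-2/q)\lambda_{s'}$ is missing from $\Omega_{s'}$. The set $\Omega_{s'}$ is closed under decreasing coordinates, so $X$ misses the whole orthant above this point. The part of that orthant with weight at most $(1-1/q)\lambda_{s'}$ has measure at least $\nu(s',\lambda_{s'}/q)\ge q^{-n}N$. By (11), the left side of (13) is at least $q^{-n-1}N\lambda'$. This contradicts the hypothesis on $\lambda'$. Hence $\Omega_{s'}$ contains the target set $\Sigma(s',(1-2/q)\lambda')$.

*Step 4: undoing the shakes.* Consider the property that some substitution $(u,w)\mapsto(u+u_0,w+G(u))$ makes a space cover the target. It is open, and invariant under these substitutions. It holds for $\langle\Omega_{s'}\rangle$, so by Lemma 2 it holds for $\langle\Omega_s\rangle$. The latter space is invariant under translations of $u$ and under shears of degree at most $s$. We may therefore discard $u_0$ and the terms of $G$ of degree at most $s$. ∎

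### C. Avoiding Degenerate Times

It is not enough for the rank condition to hold for generic jets, because the curve $t\mapsto V_t$ could cross a hypersurface of failures. We now rule out such hypersurfaces.

Let $\mathcal G$ be the space of complex polynomials in $u$ with terms of degrees $3,\dots,m$, and let $U_0=\langle\Sigma(2,d-1)\rangle$. Call $G\in\mathcal G$ *good* if $U_0^G$ covers $\Omega^\star=\{(b,0):|b|<m\}$. Equivalently, the functions $A(u,G(u))$ with $A\in U_0$ realize every $(m-1)$-jet in $u$.

**Proposition 1.** *Let $\eta\in(0,1)$, $m=\lfloor(1-\eta)M\rfloor$ and $d\ge d_0(n,\eta)$. Every polynomial function $\Pi$ on $\mathcal G$ with $\Pi(0)=0$ vanishes at some good $G$.*

*Proof.* We may assume that $\Pi$ is nonconstant. Let $k\le m$ be the largest degree of a term of $G$ on which $\Pi$ depends. Below, $o(1)$ refers to $d\to\infty$ and is uniform in $\Pi$. By (8), $\nu(2,d-1)=(1+o(1))M^r/r!$.

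Call a space $U$ *extendable* if $U^G$ covers $\Omega^\star$ for some $G$ whose terms all have degree greater than $k$. This property is open and passes to larger spaces. It is invariant under such shears and under scalings of the variables.

We will find $G_0\in\mathcal G$ with $\Pi(G_0)=0$, an integer $s$ and a number $\lambda$ satisfying
$$\max\{k,\log d\}\le s\le m,\qquad\nu(s,\lambda)\ge(1-o(1))M^r/r!,\tag{14}$$
such that $U_0^{G_0}$ is extendable if $\langle\Sigma(s,\lambda)\rangle$ is.

*Case 1: $k\ge\log d$.* Take $s=k$, and define $\bar\lambda$ by $\nu(k,\bar\lambda)=\nu(2,d-1)$. By (8), $\bar\lambda/d\to\infty$. Lemma 3, with $q\to\infty$ slowly, gives a shear by terms of degree at least three after which $U_0$ covers $\Sigma(k,\lambda)$, where $\lambda=(1-o(1))\bar\lambda$. Then (9) gives (14).

Shears by terms of degree at least $k$ map the span of the monomials of $k$-weight greater than $\lambda$ onto itself. So this covering property depends only on the terms of degree less than $k$, and holds on a nonempty Zariski open set of them. Choose these terms within that set so that $\Pi$ remains nonconstant in the terms of degree $k$. Then choose the terms of degree $k$ to make $\Pi$ vanish. This defines $G_0$.

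For each monomial of $\Sigma(k,\lambda)$, the space $U_0^{G_0}$ contains that monomial plus terms of $k$-weight greater than $\lambda$. Under the scaling $(u,w)\mapsto(cu,c^kw)$ with $c\to0$, suitable multiples of these elements converge to the monomials. This gives the required implication.

*Case 2: $k<\log d$.* Take $G_0=0$ and $L=\lceil\log d\rceil$. For $0\le l\le r$, let $\Xi_l$ be the lattice simplex
$$\frac{b_1+\dots+b_l}{L}+b_{l+1}+\dots+b_r+2L^lj\le d-1-\sum_{i=1}^l2L^i.$$
We claim that shaking $\Xi_{l-1}$ along $(2L^le_l,-1)$ gives a set containing $\Xi_l$. Fix the other coordinates, and write $b=b_l$ and $c=2L^{l-1}$. For some $R$, the slices of $\Xi_{l-1}$ and $\Xi_l$ are
$$b+cj\le R\qquad\text{and}\qquad b/L+cLj\le R-cL.$$
Let $(b,j)$ lie in the second slice. The $j+1$ points $(b+cL(j-i),\,i)$ with $0\le i-\lfloor b/(cL)\rfloor\le j$ have nonnegative coordinates. They lie in the first slice, since
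$$b+cLj-c(L-1)i\le b/L+cLj+c(L-1)\le R.$$
So the shaken set contains $(b,j)$, which proves the claim.

These shakes use shears of degree $2L^l>k$. By Lemma 2, $U_0=\langle\Xi_0\rangle$ is extendable if $\langle\Xi_r\rangle$ is. Finally, $\Xi_r=\Sigma(s,\lambda)$ with $s=2L^n$ and $\lambda=(1-o(1))Ld$, and (8) gives (14).

*Conclusion in both cases.* Define $\lambda'$ by $(\lambda')^r/r!=\nu(s,\lambda)$, and put $s'=\lceil\lambda'\rceil$. Then $\nu(s',\lambda')=\nu(s,\lambda)$, and $\lambda'\ge(1-o(1))M>m\ge s$. We have $\lambda\ge s$, since otherwise $\lambda'=\lambda<s$. Also $\lambda'\ge\lambda$ by (8), so $s\lambda'/\lambda\ge\log d$.

Lemma 3 therefore applies with $q\to\infty$ slowly, and for large $d$ its target contains $\Omega^\star$. Hence $\langle\Sigma(s,\lambda)\rangle$ is extendable, and so is $U_0^{G_0}$. Add the resulting terms of degree greater than $k$ to $G_0$, and truncate at degree $m$. This gives a good zero of $\Pi$. ∎

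**Lemma 4.** *If $G\in\mathcal G$ is good, then $(\|z\|^2-G(u),0)$ is $m$-regular. If a good $G$ exists, then $(\|z\|^2,E)$ is $m$-regular for all $E$ in a nonempty Zariski open subset of $\mathfrak m^3/\mathfrak m^{m+1}$.*

Here $\|z\|^2$ means the polynomial $\sum z_i^2$, also over $\mathbb C$.

*Proof.* Let $V=z_n^2-\tilde G(u)$ with $\tilde G\in\mathfrak m^2$. Division by $V$ in the variable $z_n$ shows that every element of $\mathfrak m$ is congruent, modulo $\mathfrak mV$, to a polynomial
$$cz_n^2+\sum_{i=1}^nz_iR_i(u).\tag{15}$$

First take $\tilde G=G-\|u\|^2$. Quadratic shears preserve $U_0$, so each $R_i$ agrees modulo $\mathfrak m^m$ with $A_i(u,\tilde G)$ for some $A_i\in U_0$. Hence $z_iR_i\equiv z_iA_i(u,z_n^2)$ modulo $\mathfrak mV+\mathfrak m^{m+1}$. The right side lies in $\mathfrak m$ and has degree at most $d$, which proves the first statement.

Next take $\tilde G=0$ in (15), and write $R_i\equiv A_i(u,G)$ modulo $\mathfrak m^m$. Both $z_iA_i(u,w)$ and $z_n^2$ belong to $\mathcal A$, so $(z_n^2,G)$ is $m$-regular. By openness, so is $(z_n^2+\delta^2\|u\|^2,G)$ for small $\delta>0$. Rescaling $u$ shows that $(\|z\|^2,G(u/\delta))$ is $m$-regular. ∎

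*Proof of Theorem 1, part 3.* Let $m=\lfloor(1-\eta)M\rfloor$. Let $\mathcal N$ be the algebraic set of complex $m$-jets $V\in\|z\|^2+\mathfrak m^3$ for which $(V,0)$ is not $m$-regular. It is invariant under the connected group of scalings $V\mapsto c^{-2}V(cz)$. Each irreducible component is therefore invariant too, and contains the limit $\|z\|^2$ as $c\to0$.

If a component had codimension at most one, it would be the zero set of a single polynomial vanishing at $\|z\|^2$. Restrict this polynomial to the jets $\|z\|^2-G(u)$. Proposition 1 gives a good $G$ with $\|z\|^2-G\in\mathcal N$, contrary to Lemma 4. So $\mathcal N$ has codimension at least two. Its real points lie in finitely many real submanifolds of codimension at least two.

The hypothesis of Theorem 3 is an open condition on $f\in\mathcal F$, by compactness of $[0,T]$. It remains to prove density. By (1), adding to $f$ a polynomial with no constant or linear term at $\mathring x_0$ changes the jet of $E_0$ arbitrarily within $\mathfrak m^3$. By Lemma 4, an arbitrarily small such change makes $(V_0,E_0)$ $m$-regular. Now take the family $f_\beta$ of Lemma 1. Regularity at $t=0$ persists for small $\beta$.

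We have $V_t=\|Z_t^{-1}\|^2$, where $Z_t=D\Phi_t(0)^{-1}(\Phi_t-\Phi_t(0))$. On $m$-jets, the normalization $\Phi_t\mapsto Z_t$ is a submersion onto the jets tangent to the identity, and inversion is a diffeomorphism of these. The map $\zeta\mapsto\|\zeta\|^2$ from these jets to $\|z\|^2+\mathfrak m^3$ is also a submersion. Indeed, its differential is $\dot\zeta\mapsto2\zeta^T\dot\zeta$ with $\dot\zeta_i\in\mathfrak m^2$, and the components of $\zeta$ generate $\mathfrak m$ modulo $\mathfrak m^{m+1}$.

Thus the map from $(t,\beta)$ to the $m$-jet of $V_t$ is a submersion for $t>0$. The preimage of $\mathcal N$ has codimension at least two, so its projection to the $\beta$-space has measure zero. For almost every small $\beta$, the pair $(V_t,0)$, and hence $(V_t,E_t)$, is $m$-regular for all $t\in(0,T]$. Theorem 3 completes the proof. ∎

**Remark 2** (Connections to the literature). Lemma 3 is a volume-filling statement, of the type studied for very general monomial valuations in [15] and in work following the 2026 proof of Nagata's conjecture [16], [17]. Those methods may give other proofs that a good $G$ exists. The tubes need the stronger Proposition 1, which finds one on a prescribed hypersurface. Flattening one coordinate at a time in Case 2 was suggested by the iterated ellipsoid embeddings of Buse and Hind [18].

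### D. Planar Systems

In the plane, Hermite's classical observation on exponential polynomials provides an explicit good $G$.

*Proof of Theorem 1, part 4.* Here $h(m)=2m+1$, which gives the formula for $m^*$. Let $G=e^u-1-u-u^2/2$. The functions $A(u,G(u))$ with $A\in U_0$ form the span of the $u^be^{ju}$ with $b+2j\le d-1$. This is the solution space of a constant coefficient linear differential equation of order
$$\sum_{j\ge0}(d-2j)_+=\lfloor(d+1)^2/4\rfloor=m.$$
It therefore realizes every $(m-1)$-jet, and the $m$-jet of $G$ is good.

By Lemma 4 and (1), the pair $(V_0,E_0)$ is $m$-regular unless the $m$-jet of $f$ at $\mathring x_0$ lies in a proper algebraic set. Regularity then persists on some interval $[0,T_f]$, where Theorem 3 applies.

Take such an $f$ with $f(\mathring x_0)\ne0$. Replacing it by $cf$ replaces $(V_t,E_t)$ by $(V_{ct},cE_{ct})$, and scaling $E$ does not affect regularity. For small $c>0$, we obtain a system in $\mathcal F$ that is regular on all of $[0,T]$. The open set of such systems is thus nonempty, and it meets the open dense set of part 2. For $d=3,4,5$ we have $m=m^*=4,6,9$. ∎

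**Example 1** (Van der Pol oscillator). Let $n=2$, $d=3$ and $m=4$. The space $\mathcal A$ contains all monomials in $z$ of degrees one to three. It also contains $\ell(z)w$ for every linear form $\ell$. Regularity therefore holds if the products $\ell E^{(3)}$ span the quartic forms modulo $\|z\|^2$, where $E^{(3)}$ is the cubic part of $E_t$.

Put $\zeta=z_1+iz_2$. Modulo $\|z\|^2$, we have $E^{(3)}\equiv a\zeta^3+\bar a\bar\zeta^3$ for some $a\in\mathbb C$, and
$$(c\zeta+\bar c\bar\zeta)E^{(3)}\equiv ca\zeta^4+\overline{ca}\,\bar\zeta^4.$$
So it suffices that $E^{(3)}$ is not divisible by $\|z\|^2$.

Consider $\dot x_1=x_2$, $\dot x_2=-x_1+\frac14(1-x_1^2)x_2$ with $\mathring x_0=(-2,0)$, as in [3, Example 2], and take a disc as the initial set. By (1), the cubic part of $E_0$ is $2z_1z_2^2$, which is not divisible by $\|z\|^2$. On an initial time interval independent of $\varepsilon$, the cubic tube (6) has error $O(\varepsilon^4)$. The ellipsoidal adjoint guarantees $O(\varepsilon^2)$, and the cubic adjoint guarantees $O(\varepsilon^3)$.

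## V. CONCLUSION

The higher order cancellation proposed in [3] is possible, and its direct form is optimal in the worst case. For generic systems, cancelling only on the facet raises the order from $d$ to $(1+o(1))(d^n/2n)^{1/(n-1)}$, and no parameter control can improve this asymptotic value.

These results concern the accuracy of a representation. The construction integrates Taylor coefficients up to the attained order and solves a linear system at each time, so we claim no saving in running time. The parameters are prescribed as functions of time, and we have not estimated the error constants or how small $\varepsilon$ must be. The exact generic order for general finite $d$ remains open, as does the effect of disturbances.
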